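\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On the exact covariance of the log-average periodogram for Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give an exact formula for the covariance of the log-average periodogram of any zero mean Gaussian process, together with sharp two-sided bounds. It yields a finite-sample error bound for the hypergeometric approximation of \citet{KK23} and extends that approximation to singular covariance matrices, as they conjectured. For a stationary process, we show that the approximation holds uniformly over the bins, for every fixed bin size, if and only if the spectral measure gives asymptotically equal mass to adjacent short intervals of equal length. For a continuous, positive, non-constant spectral density, it holds if and only if the bin size is of smaller order than the sample size.
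\end{abstract}

\section{Introduction}

Averaging neighbouring periodogram ordinates and taking the logarithm turns spectral estimation into a regression problem with nearly constant variance. This paper determines the covariance of the resulting observations. Let $y_1,\dots,y_k$, $k\ge2$, be observations of a real Gaussian process with zero mean. Put $N=k-1$ and $x_s=\pi(s-1)/N$. The spectral components are given by the discrete cosine transform (DCT I),
\begin{equation}\label{dct}
Y_s=\sqrt{2/N}\;c_s\sum_{n=0}^{N}c_{n+1}\,y_{n+1}\cos(nx_s),\qquad s=1,\dots,k,
\end{equation}
where $c_1=c_k=2^{-1/2}$ and $c_s=1$ otherwise. Given $1\le m\le k$, we split the indices into $T=\lfloor k/m\rfloor$ consecutive bins $\mathcal B_j$ of sizes $m_j$. Here $m_j=m$ for $j<T$, and the last bin takes the remainder, so that $m\le m_T<2m$. The log-average periodogram is
\[
Y_j^*=\log\Big(\frac1{m_j}\sum_{s\in\mathcal B_j}Y_s^2\Big),\qquad j=1,\dots,T,
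\]
and the quantity of interest is $\Cov(Y_j^*,Y_{j'}^*)$.

This statistic underlies estimators of the memory parameter \citep{R95,MS99} and of Toeplitz covariance matrices \citep{KK24}. In asymptotic work its covariances are usually bounded from above, by Gaussian inequalities such as that of \citet{A94} or by Edgeworth expansions \citep{F10}. To decorrelate the observations, one needs their values.

\citet{ER05} obtained these values when there is no averaging. The work closest to ours is \citet{KK23}. They give a hypergeometric approximation for fixed $m$ and $k\to\infty$, for a H\"older continuous spectral density that is bounded away from zero. They also conjecture an analogue, with generalized inverses, for singular covariance matrices. Their series is exact when two bins consist of independent, identically distributed pairs. This is the case of the bivariate gamma law of \citet{K41}; see \citet[Prop.~3.2]{Z26}, who also bounds the terms of the series after the first. The bins of a time series do not have this structure in general.

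The present paper derives an exact formula that needs neither stationarity nor invertibility, and from it an explicit relative error bound for the hypergeometric approximation. We then replace the smoothness and positivity assumptions by a condition that is necessary and sufficient, and we determine how fast $m$ may grow. The exact formula combines two known facts. One is the covariance of the logarithms of two squared normal variables, which follows from \citet{N51}; see \citet[Rem.~4.5]{OG26}. The other is that the logarithm of a Euclidean norm is an average of logarithms of linear forms, which \citet{KKYY07} call an embedding in $L_0$.

\section{Main results}

Let $\Sigma$ be the covariance matrix of $(y_1,\dots,y_k)$ and let $D$ be the symmetric orthogonal matrix of the transform \eqref{dct}. The spectral components have covariance matrix $\Omega=[\omega_{st}]=D\Sigma D$, which we partition into blocks $\Omega_{j,j'}$ according to the bins. We consider bins with $\Omega_{j,j}\ne0$, since otherwise $Y_j^*=-\infty$.

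Write $^+$ for the Moore--Penrose inverse, $\|\cdot\|$ for the Euclidean and spectral norms, and $\Id$ for the identity matrix. Define
\begin{align*}
R_{j,j'}&=(\Omega_{j,j}^+)^{1/2}\,\Omega_{j,j'}\,(\Omega_{j',j'}^+)^{1/2},\qquad \rho_{j,j'}=\|R_{j,j'}\|\le1,\\
W_j&=\int_0^\infty \Omega_{j,j}(\Id+2t\Omega_{j,j})^{-1}\det(\Id+2t\Omega_{j,j})^{-1/2}\dd t,\\
\kappa_{j,j'}&=2\tr\big(W_jR_{j,j'}W_{j'}R_{j,j'}^\top\big).
\end{align*}
Thus $\rho_{j,j'}$ is the largest canonical correlation of the two bins, and $W_j$ is the spatial sign covariance matrix of bin $j$ \citep{DTV16}.

\begin{theorem}\label{exact}
Let $\Sigma$ be positive semidefinite, and let $\xi\in\mathbb R^{m_j}$ and $\eta\in\mathbb R^{m_{j'}}$ be independent standard normal vectors. Then, for all $k,m,j,j'$,
\begin{equation}\label{main}
\Cov(Y_j^*,Y_{j'}^*)=2\,E\arcsin^2\!\left\{\frac{\xi^\top\Omega_{j,j'}\eta}{(\xi^\top\Omega_{j,j}\xi)^{1/2}(\eta^\top\Omega_{j',j'}\eta)^{1/2}}\right\}.
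\end{equation}
Moreover, with $\arcsin(0)/0=1$,
\begin{equation}\label{sandwich}
\kappa_{j,j'}\le\Cov(Y_j^*,Y_{j'}^*)\le\Big(\frac{\arcsin\rho_{j,j'}}{\rho_{j,j'}}\Big)^2\kappa_{j,j'}\le\frac{\pi^2}4\,\kappa_{j,j'}.
\end{equation}
The middle inequality is an equality when both diagonal blocks have rank one, so the constants $1$ and $\pi^2/4$ are optimal.
\end{theorem}

In particular, $\kappa_{j,j'}$ approximates the covariance with relative error at most $1.5\rho_{j,j'}^2$, whatever the dependence inside the bins.

We turn to the hypergeometric approximation. With the Pochhammer symbol $(a)_n$, let
\[
\Phi_d(z)=\sum_{n=1}^\infty\frac{n!\,z^n}{(d/2)_n\,n^2}=\frac{2z}d\,{}_3F_2(1,1,1;2,d/2+1;z),\qquad 0\le z\le1.
\]
Let $d_j$ be the rank of $\Omega_{j,j}$, and let $\chi_j$ be the ratio of its largest to its smallest non-zero eigenvalue. Let $\nu_j=\tr(\Omega_{j,j})/\|\Omega_{j,j}\|$ be its effective rank. Put
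\[
\tau_{j,j'}=\frac{\tr(\Omega_{j,j}^+\Omega_{j,j'}\Omega_{j',j'}^+\Omega_{j',j})}{\min(d_j,d_{j'})},\qquad
\Phi_{j,j'}=\Phi_{\max(d_j,d_{j'})}(\tau_{j,j'}).
\]
On the diagonal, $\Phi_{j,j}=\psi'(d_j/2)$, where $\psi'$ is the trigamma function.

\begin{theorem}\label{finite}
Let $\Sigma$ be positive semidefinite.

(a) For all $k,m,j,j'$,
\[
\big|\Cov(Y_j^*,Y_{j'}^*)-\Phi_{j,j'}\big|\le\left\{10(\chi_j\chi_{j'}-1)+\frac{2\rho_{j,j'}^2\,\mathbf 1(j\ne j')}{\max(d_j,d_{j'})}\right\}\Phi_{j,j'}.
\]

(b) If $\nu=\min(\nu_j,\nu_{j'})\ge5$, then, with an absolute implied constant,
\[
\Cov(Y_j^*,Y_{j'}^*)=\frac{2\tr(\Omega_{j,j'}\Omega_{j',j})}{\tr(\Omega_{j,j})\tr(\Omega_{j',j'})}\,[1+\mathcal O(1/\nu)].
\]
\end{theorem}

Part (a) gives the conjectured extension to singular matrices: inverses become Moore--Penrose inverses, and bin sizes become ranks.

From now on the process is stationary. Its autocovariances are $\sigma_n=\int_{[0,\pi]}\cos(nx)\dd F(x)$ for a finite non-zero measure $F$. If $\mathrm dF=f\,\mathrm dx/\pi$, then $f$ is the spectral density. \citet{KK23} assume
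\begin{align}
&f\text{ is $\alpha$-H\"older continuous for some }\alpha\in(0,1],\tag{A1}\label{A1}\\
&0<\epsilon\le f\le M<\infty.\tag{A2}\label{A2}
\end{align}
Their main result is that, for bins of fixed size $m$,
\begin{equation}\label{approx}
\Cov(Y_j^*,Y_{j'}^*)=\Phi_{j,j'}\,[1+o(1)],\qquad k\to\infty.
\end{equation}
(They order the four factors in $\tau_{j,j'}$ differently. This does not affect the asymptotic statements; see the end of Section~\ref{growing}.)

The exact condition for \eqref{approx} turns out to be that all intervals of positive length have positive mass and
\begin{equation}\tag{S}\label{S}
\lim_{h\to0}\ \sup_{h\le x\le\pi-h}\left|\frac{F([x-h,x])}{F([x,x+h])}-1\right|=0.
\end{equation}
In function theory such measures are called symmetric \citep{AAN99}. Some of them have no density.

\begin{theorem}\label{iff}
For a stationary Gaussian process with spectral measure $F$, the following are equivalent.
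\begin{enumerate}
\item[(i)] $F$ satisfies \eqref{S}.
\item[(ii)] For every fixed $m$, all $\Omega_{j,j}$ are invertible for large $k$, and \eqref{approx} holds uniformly in $j,j'$.
\item[(iii)] For every fixed $m$, all $\Omega_{j,j}$ are non-zero for large $k$, and $\Var(Y_j^*)=\psi'(m_j/2)+o(1)$ uniformly in $j$.
\end{enumerate}
\end{theorem}

The last result lets the bin size depend on $k$.

\begin{theorem}\label{rate}
Let $f$ be continuous, with modulus of continuity $\mu$, and let \eqref{A2} hold. Put $\tilde\mu(h)=\int_0^\pi\mu(t)\,h(h+t)^{-2}\dd t$.

(a) There is $C=C(\epsilon,M)$ such that, for all $1\le m\le k$ and all $j,j'$,
\[
\big|\Cov(Y_j^*,Y_{j'}^*)-\Phi_{j,j'}\big|\le C\,\tilde\mu(m/k)\,\Phi_{j,j'}.
\]
Under \eqref{A1} the relative error is therefore $\mathcal O[(m/k)^\alpha]$ if $\alpha<1$, and $\mathcal O[(m/k)\log(ek/m)]$ if $\alpha=1$.

(b) If $f$ is not constant and $m=m(k)$, then \eqref{approx} holds uniformly in $j,j'$ if and only if $m/k\to0$.

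(c) For $m=2$ and $\alpha<1$, the order $k^{-\alpha}$ in (a) cannot be improved uniformly over the densities with $1/2\le f\le2$ and $\mu(t)\le4t^\alpha$.
\end{theorem}

For comparison, the error term in the derivation of \citet{KK23} is $\mathcal O[m\log(k)k^{-\alpha}]$, with $m$ fixed. When $m$ is proportional to $k$, Theorem~\ref{finite}(b) takes the place of \eqref{approx}. Under \eqref{A2} alone, $\nu_j\ge m\epsilon/M$, so its relative error is $\mathcal O(1/m)$.

\section{Derivation of the covariance and its approximations}

In Sections~\ref{secexact} and \ref{secfinite} we fix $j,j'$, write $A=\Omega_{j,j}$ and $B=\Omega_{j',j'}$, and drop the subscripts of $R$, $\rho$, $\kappa$ and $\tau$. Since $\Omega$ is positive semidefinite, $\Omega_{j,j'}=A^{1/2}RB^{1/2}$.

\subsection{The exact formula}\label{secexact}

We first recall the scalar case. Standard normal variables with correlation $r=\cos a$, $a\in[0,\pi]$, can be written as $Z=\Lambda\cos\Theta$ and $Z'=\Lambda\cos(\Theta-a)$. Here $\Lambda^2$ is chi-squared with two degrees of freedom, and $\Theta$ is an independent uniform angle. We have $\Var(\log\Lambda^2)=\pi^2/6$ and $\log\cos^2\Theta=-\log4-2\sum_{n\ge1}(-1)^n\cos(2n\Theta)/n$. Hence
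\begin{equation}\label{scalar}
\Cov(\log Z^2,\log Z'^2)=\frac{\pi^2}6+2\sum_{n=1}^\infty\frac{\cos(2na)}{n^2}=2\Big(\frac\pi2-a\Big)^2=2\arcsin^2r.
\end{equation}

Let $X$ and $X'$ be the vectors of spectral components in bins $j$ and $j'$, and take $\xi,\eta$ independent of them. For a fixed vector $x\ne0$, the variable $\xi^\top x$ is distributed as $\|x\|Z$. Therefore, almost surely,
\[
\log\|X\|^2=E_\xi\log(\xi^\top X)^2-E\log Z^2,
\]
and similarly for $X'$ with $\eta$.

The variable $\log(\xi^\top X)^2$ is square integrable. Indeed, it is distributed as $\log(\xi^\top A\xi)+\log Z^2$, and $\|A\|(w^\top\xi)^2\le\xi^\top A\xi\le\|A\|\|\xi\|^2$ for a leading unit eigenvector $w$ of $A$. Fubini's theorem thus gives
\[
\Cov(Y_j^*,Y_{j'}^*)=E\Cov\{\log(\xi^\top X)^2,\log(\eta^\top X')^2\mid\xi,\eta\}.
\]
Given $\xi$ and $\eta$, the pair $(\xi^\top X,\eta^\top X')$ is normal, and its correlation $r$ is the ratio in \eqref{main}. Now \eqref{scalar} proves \eqref{main}.

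Write $r=U^\top RV$ with the independent unit vectors $U=A^{1/2}\xi/\|A^{1/2}\xi\|$ and $V=B^{1/2}\eta/\|B^{1/2}\eta\|$. Then $|r|\le\rho$. Put $\Delta(t)=\det(\Id+2tA)^{-1/2}$. Weighting the law $\mathcal N(0,A)$ by $e^{-t\|x\|^2}$ gives $\Delta(t)$ times the law $\mathcal N\{0,A(\Id+2tA)^{-1}\}$. Together with $\|x\|^{-2}=\int_0^\infty e^{-t\|x\|^2}\dd t$, this shows that $EUU^\top=W_j$. Hence $2Er^2=\kappa$.

The series
\begin{equation}\label{series}
2\arcsin^2r=\sum_{n=1}^\infty b_nr^{2n},\qquad b_n=\frac{(n-1)!}{n\,(1/2)_n},
\end{equation}
has positive coefficients and $b_1=2$, which gives \eqref{sandwich}. If $A$ and $B$ have rank one, then $|r|=\rho$ almost surely. This proves Theorem~\ref{exact}.\qed

\subsection{Finite-sample approximations}\label{secfinite}

We prove Theorem~\ref{finite}(a). By symmetry assume $d_j\le d_{j'}$, and put $\beta=d_{j'}/2$ and $\chi=\chi_j\chi_{j'}$. Let $u$ and $v$ be independent and uniform on the unit spheres of the ranges of $A$ and $B$. A coordinate of $v$ has $2n$-th moment $(1/2)_n/(\beta)_n$. Hence
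\[
z_n:=b_nE(u^\top Rv)^{2n}=\frac{(n-1)!}{n\,(\beta)_n}E\|R^\top u\|^{2n},\qquad E\|R^\top u\|^2=\tau.
\]
It follows that $z_1=\tau/\beta\le\Phi_{j,j'}$ and
\begin{equation}\label{zn}
z_n\le z_1\rho^{2n-2}\frac{q_n}n,\qquad q_n=\prod_{i=1}^{n-1}\frac i{\beta+i}.
\end{equation}

First we compare $\sum z_n$ with $\Phi_{j,j'}$. If $j=j'$, then $\|R^\top u\|=1$ and the two are equal. Applying this and \eqref{main} to an identity block shows that $\Phi_{2\beta}(1)$ is the variance of the logarithm of a chi-squared variable with $2\beta$ degrees of freedom. Thus
\[
\beta^{-1}\sum_{n\ge1}q_n/n=\Phi_{2\beta}(1)=\psi'(\beta)\le\beta^{-1}+\beta^{-2}.
\]
For $j\ne j'$, Jensen's inequality and \eqref{zn} now give
\begin{equation}\label{iso}
0\le\sum_{n\ge1}z_n-\Phi_{j,j'}\le\sum_{n\ge2}z_n\le z_1\rho^2/\beta.
\end{equation}

Next we compare $\sum z_n$ with the covariance. Let $w\ne0$ lie in the range of $A$, and consider the ratio $E(w^\top U)^{2n}/E(w^\top u)^{2n}$. It can be bounded in two ways. The vector $U$ is distributed as $A^{1/2}u/(u^\top Au)^{1/2}$, and
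\[
E(w^\top A^{1/2}u)^{2n}=(w^\top Aw/\|w\|^2)^n\,E(w^\top u)^{2n},
\]
so the ratio lies in $[\chi_j^{-n},\chi_j^n]$. Also, with $A$ restricted to its range, $U$ has density $\det(A)^{-1/2}(u^\top A^{-1}u)^{-d_j/2}$ with respect to the uniform law \citep{T87}. So the ratio lies in $[\chi_j^{-\beta},\chi_j^{\beta}]$ as well.

We use these bounds to replace $U$ by $u$, conditionally on $V$, and then $V$ by $v$. With $p_n=\min(n,\beta)$ this gives
\begin{equation}\label{compare}
\chi^{-p_n}z_n\le b_nEr^{2n}\le\chi^{p_n}z_n.
\end{equation}
If $\chi>3/2$, then \eqref{sandwich} and \eqref{compare} place the covariance in $[0,\pi^2\chi\Phi_{j,j'}/4]$. The claim follows from $\pi^2\chi/4\le10(\chi-1)$.

Let $\chi\le3/2$. Since $\chi^p-1\le(\chi-1)p\chi^p$, relations \eqref{series}, \eqref{zn} and \eqref{compare} give
\[
\Big|\Cov(Y_j^*,Y_{j'}^*)-\sum_{n\ge1}z_n\Big|\le(\chi-1)z_1\Big\{\sum_{n\le\beta}\chi^nq_n+\chi^\beta\sum_{n>\beta}\frac{\beta q_n}n\Big\}.
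\]
For $n\le\beta+1$ we have $q_n\le2^{1-n}$, so the first term in braces is at most $2\sum_{n\ge1}(3/4)^n=6$. For $n>\beta$ we have $q_n-q_{n+1}=\beta q_n/(\beta+n)\ge\beta q_n/(2n)$. So the second term is at most $2\chi^\beta q_{\lfloor\beta\rfloor+1}\le4(3/4)^\beta\le4$. Together with \eqref{iso}, this proves (a).

For (b), let $a=\|A\|$, so that $\tr A=a\nu_j$. Concavity of the logarithm gives $e^{-ta\nu_j}\le\Delta(t)\le(1+2ta)^{-\nu_j/2}$. In the order of positive semidefinite matrices, $e^{-2ta}A\preceq A(\Id+2tA)^{-1}\preceq A$. Integration yields
\[
\frac A{a(\nu_j+2)}\preceq W_j\preceq\frac A{a(\nu_j-2)}.
\]
The same holds for $W_{j'}$, and $\tr(ARBR^\top)=\tr(\Omega_{j,j'}\Omega_{j',j})$. Hence (b) holds with $\kappa$ in place of the covariance.

For $\|w\|\le1$, the identity $\|x\|^{-4}=\int_0^\infty te^{-t\|x\|^2}\dd t$ gives
\begin{align*}
E(w^\top U)^4&=3\int_0^\infty t\,\{w^\top A(\Id+2tA)^{-1}w\}^2\Delta(t)\dd t\\
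&\le\frac{3(w^\top Aw)^2}{a^2(\nu_j-2)(\nu_j-4)}\le\frac{3(\nu_j+2)}{(\nu_j-2)(\nu_j-4)}\,w^\top W_jw.
\end{align*}
Taking $w=RV$ shows that $Er^4=\mathcal O(\kappa/\nu)$. Finally, $0\le\Cov(Y_j^*,Y_{j'}^*)-\kappa\le(\pi^2/2-2)Er^4$ by \eqref{series}.\qed

\subsection{The transfer functions of the DCT}

Let $P_s(x)=\sum_{n=0}^ND_{s,n+1}e^{\mathrm inx}$, and let $P_u=\sum_su_sP_s$ for $u\in\mathbb R^k$. By the definition of $F$ and the orthogonality of $D$,
\begin{equation}\label{rep}
u^\top\Omega v=\int\re(P_u\overline{P_v})\dd F,\qquad u^\top v=\frac1\pi\int_0^\pi\re(P_u\overline{P_v})\dd x,
\end{equation}
and
\begin{equation}\label{unity}
\sum_{s=1}^k|P_s(x)|^2=k.
\end{equation}
Put $e_s=(-1)^{s-1}$ and $\theta=2^{-1/2}-1/2$. Summing the geometric series gives, for $x\in[0,\pi]$ with $x\ne x_s$,
\begin{align}
P_s(x)&=\sqrt{2/N}\,c_s\Big\{\frac{e_se^{\mathrm iNx}-1}{2\mathrm i}\,a_s(x)+\theta\,(1+e_se^{\mathrm iNx})\Big\},\label{explicit}\\
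a_s(x)&=\frac{\sin x}{\cos x_s-\cos x}=\frac12\Big(\cot\frac{x-x_s}2+\cot\frac{x+x_s}2\Big).\notag
\end{align}
On $[0,\pi]$ we have $\sin\{(x+x_s)/2\}\ge\sin(|x-x_s|/2)\ge|x-x_s|/\pi$, so $|a_s(x)|\le\pi/|x-x_s|$. With \eqref{unity}, this gives an absolute constant $C$ such that
\begin{equation}\label{decay}
|P_s(x)|^2\le\frac{Ck}{(1+k|x-x_s|)^2}.
\end{equation}

We also need that $a_s(x)$ varies slowly in $s$ when $x_s$ is far from $x$:
\begin{equation}\label{slow}
|a_s(x)-a_t(x)|\le7\,\frac{|x_s-x_t|}{|x-x_s|}\,|a_t(x)|\qquad\text{if }|x-x_s|>|x_s-x_t|.
\end{equation}
To see this, write $a_s-a_t=a_t(\cos x_t-\cos x_s)/(\cos x_s-\cos x)$. In absolute value, the numerator of this fraction is at most $|x_s-x_t|\sin\{(x_s+x_t)/2\}$. The denominator is at least $(2/\pi)|x-x_s|\sin\{(x+x_s)/2\}$. Moreover,
\[
\sin\frac{x_s+x_t}2\le\sin\frac{x+x_s}2+|x-x_s|\le(1+\pi)\sin\frac{x+x_s}2,
\]
and $\pi(1+\pi)/2<7$.

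\subsection{Sufficiency of condition (S)}

Let $J(x,h)=[x-h,x+h]\cap[0,\pi]$, and write $|I|$ for the length of an interval $I$. We prove a local statement, which is used again in Section~\ref{appl}.

\begin{lemma}\label{local}
Suppose that, for some $C_0$ and $\gamma\in[1,2)$,
\begin{equation}\label{growth}
F\{J(x,\lambda h)\}\le C_0\lambda^\gamma F\{J(x,h)\}\qquad(x\in[0,\pi],\ h>0,\ \lambda\ge1).
\end{equation}
Let $\mathcal X_k\subset[0,\pi]$ be sets such that, for every fixed $L\ge1$,
\begin{equation}\label{flat}
\sup_{x\in\mathcal X_k}\ \sup_{I\subset J(x,L/k)}\left|\frac{F(I)}{F\{J(x,L/k)\}}-\frac{|I|}{|J(x,L/k)|}\right|\to0,
\end{equation}
where $I$ runs over intervals. Fix $m$, and consider the bins whose frequencies all lie in $\mathcal X_k$. Their diagonal blocks are invertible for large $k$, and \eqref{approx} holds uniformly over pairs of such bins.
\end{lemma}

\begin{proof}
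Constants depend only on $C_0$ and $\gamma$. Let $x=x_s\in\mathcal X_k$ and put $\bar f=\pi F\{J(x,1/k)\}/|J(x,1/k)|$, which is positive by \eqref{growth}. Let $L\ge1$ and $|x_t-x|\le L/(2k)$. On the set $J(x,2^{l+1}L/k)\setminus J(x,2^lL/k)$, we have $|P_t|^2\le Ck(2^lL)^{-2}$ by \eqref{decay}. This set has mass at most $C(2^lL)^\gamma\bar f/k$. Summation over $l\ge0$ gives
\begin{equation}\label{tail}
\int_{[0,\pi]\setminus J(x,L/k)}|P_t|^2\dd F\le CL^{\gamma-2}\bar f.
\end{equation}
The same bound holds with $F$ replaced by $\bar f/\pi$ times Lebesgue measure.

By \eqref{flat}, $F(I)=\bar f|I|/\pi+o(\bar f/k)$ uniformly over intervals $I\subset J(x,L/k)$. The function $g=\re(P_t\overline{P_{t'}})$ satisfies $|g|\le k$ and $|g'|\le2k^2$, by the Cauchy--Schwarz inequality. Integration by parts shows that its integrals over $J(x,L/k)$ with respect to the two measures differ by $o(\bar f)$. Combine this with \eqref{rep} and \eqref{tail}, and let first $k$ and then $L$ tend to infinity. For every fixed $K$ we obtain, uniformly in $x_s\in\mathcal X_k$,
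\begin{equation}\label{near}
\omega_{tt'}=\bar f\,\{\mathbf 1(t=t')+o(1)\},\qquad|t-s|\le K,\ |t'-s|\le K.
\end{equation}
With $K=2m$, this gives invertibility and $\chi_j\to1$ uniformly.

Now let $x_s,x_t\in\mathcal X_k$ and $|s-t|>K$. Every point of $[0,\pi]$ lies outside $J(x_s,K/k)$ or outside $J(x_t,K/k)$. The Cauchy--Schwarz inequality, \eqref{tail} and \eqref{near} give $|\omega_{st}|\le CK^{\gamma/2-1}(\omega_{ss}\omega_{tt})^{1/2}$ for large $k$. Since $K$ is arbitrary, this and \eqref{near} show that the correlations of distinct components with frequencies in $\mathcal X_k$ tend to zero uniformly. Hence $\rho_{j,j'}\to0$ uniformly for $j\ne j'$, and Theorem~\ref{finite}(a) applies.
\end{proof}

Assume \eqref{S}. Then $F$ has no atoms. Indeed, an atom at $x<\pi$ would give $F([x,x+h])/F([x+h,x+2h])\to\infty$, and $x=\pi$ is treated in the same way.

Fix $n$ and cut an interval $J$ into $n$ equal parts. By \eqref{S}, each part has mass $[1+o(1)]F(J)/n$, uniformly as $|J|\to0$. Hence
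\[
\sup_{I\subset J}\big|F(I)/F(J)-|I|/|J|\big|\le2/n+o(1).
\]
As $n$ is arbitrary, \eqref{flat} holds with $\mathcal X_k=[0,\pi]$. It also follows that $F\{J(x,2h)\}\le3F\{J(x,h)\}$ for all $x$ and all $h$ up to some $h_0>0$. Since $\inf_xF\{J(x,h_0)\}>0$, iteration gives \eqref{growth} with $\gamma=\log_23$. Lemma~\ref{local} now shows that (i) implies (ii) in Theorem~\ref{iff}. Taking $j=j'$ shows that (ii) implies (iii).

\subsection{Necessity of condition (S)}

Assume (iii). We show that the diagonal blocks are nearly multiples of the identity, and then recover the mass of a short interval from the diagonal of $\Omega$. The main difficulty is that nothing is known in advance about the leakage from distant frequencies. All constants in this subsection are absolute.

\medskip\noindent\emph{Step 1: the blocks are nearly scalar.}
Let $\bar f_j=\tr(\Omega_{j,j})/m_j$. The length and the direction of a standard normal vector are independent. So, with $u$ uniform on the unit sphere of $\mathbb R^{m_j}$,
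\begin{equation}\label{polar}
\Var(Y_j^*)=\psi'(m_j/2)+\Var\log(u^\top\Omega_{j,j}u).
\end{equation}
Consider the map $A\mapsto\Var\log(u^\top Au)$ on the compact set of positive semidefinite $n\times n$ matrices with trace $n$. It vanishes only at $\Id$. It is lower semicontinuous, by Fatou's lemma applied to the squared difference of two independent copies. Therefore (iii) implies, for every fixed $m$,
\begin{equation}\label{scalarblocks}
\max_j\|\Omega_{j,j}/\bar f_j-\Id\|\to0.
\end{equation}

\noindent\emph{Step 2: choice of $k$ and $m$.}
Fix a large integer $L$. Let $h$ be small, let $h\le x\le\pi-h$, and put $N_0=\lceil\pi L/h\rceil$. We choose $N\in[N_0,2N_0]$ and $m\in\{10L,20L\}$ so that the window
\[
\mathcal W=\{1\le s\le k:\ |s-1-Nx/\pi|\le4L\}
\]
lies in a single bin. If $N_0x/\pi\le10L$, take $N=N_0$ and $m=20L$; then $\mathcal W\subset\mathcal B_1$. Otherwise take $m=10L$. As $N$ runs from $N_0$ to $2N_0$, the number $Nx/\pi$ increases by more than $10L$, in steps of at most one. For some $N$ it therefore lies in $[5L-1,5L]$ modulo $10L$, and this $N$ works.

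In both cases $L\le Nh/\pi\le3L$. By \eqref{scalarblocks}, the restriction of $\Omega$ to $\mathcal W$ equals $\bar f\{\Id+o(1)\}$ for some $\bar f>0$. Here $o(1)$ refers to $h\to0$ with $L$ fixed, and is uniform in $x$. We may assume that this restriction has norm at most $2\bar f$.

Let $J$ be either $[x-h,x]$ or $[x,x+h]$, and let $S=\{s:x_s\in J\}\subset\mathcal W$. By \eqref{rep} and \eqref{unity},
\begin{equation}\label{balance}
kF(J)-\sum_{s\in S}\omega_{ss}=\sum_{s\notin S}\int_J|P_s|^2\dd F-\sum_{s\in S}\int_{[0,\pi]\setminus J}|P_s|^2\dd F.
\end{equation}
We bound the two sums on the right.

\medskip\noindent\emph{Step 3: the first sum.}
By \eqref{unity} and \eqref{decay}, there is an absolute $L_0$ such that, for all $y\in[0,\pi]$,
\[
\sum_{s:\,|x_s-y|\le\pi L_0/N}|P_s(y)|^2\ge k/2.
\]
If $y\in J$ and $L\ge L_0$, these indices belong to $\mathcal W$. Integration shows that each subinterval of $J$ of length at most $\pi/N$ has mass at most $C\bar f/k$. For $y\in J$, \eqref{decay} also gives
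\[
\sum_{s\notin S}|P_s(y)|^2\le Ck/\{1+k\operatorname{dist}(y,\partial J)\}.
\]
Cutting $J$ into at most $3L$ consecutive pieces of length $\pi/N$, the last possibly shorter, we find that the first sum is at most $C\bar f\log L$.

\medskip\noindent\emph{Step 4: the second sum.}
The idea is that distant frequencies act almost identically on neighbouring components of the same parity. Strong leakage would therefore create a large eigenvalue in the window.

Let $G=\lceil\sqrt L\rceil$. Set aside the first and last $200G$ indices of $S$. Split the others into groups of $2G$ consecutive indices, and set aside the remainder. At most $402G$ indices are set aside, and each contributes at most $\omega_{ss}\le2\bar f$.

Consider one group, with first index $t$, and a point $y\in[0,\pi]\setminus J$. For $s$ in the group, $c_s=1$ and $|a_s(y)-a_t(y)|\le|a_t(y)|/10$ by \eqref{slow}. Let $Q_\pm$ be the right side of \eqref{explicit} at $y$, with $c_s=1$, $e_s=\pm1$ and $a_t$ in place of $a_s$. The cross terms cancel when the two signs are added, so
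\[
Q^2:=|Q_+|^2+|Q_-|^2=(2/N)\{a_t(y)^2+4\theta^2\}.
\]
Hence $|P_s(y)-Q_\pm|\le Q/10$ when $e_s=\pm1$. In particular, the sum of $|P_s(y)|^2$ over the group is at most $2G(1.1Q)^2\le3GQ^2$.

Let $u_\pm$ be the unit vector with entries $G^{-1/2}$ at the $G$ indices of the group for which $e_s=\pm1$. Then $|P_{u_\pm}(y)-\sqrt GQ_\pm|\le\sqrt GQ/10$, and so
\[
|P_{u_+}(y)|^2+|P_{u_-}(y)|^2\ge(1-\sqrt2/10)^2GQ^2\ge GQ^2/2.
\]
Thus the contribution of the whole group to the second sum in \eqref{balance} is at most
\[
6\,(u_+^\top\Omega u_++u_-^\top\Omega u_-)\le24\bar f.
\]
There are at most $(3L+1)/(2G)$ groups, so the second sum is at most $C\bar f\sqrt L$.

\medskip\noindent\emph{Step 5: conclusion.}
The set $S$ has $Nh/\pi+\mathcal O(1)$ elements, and $Nh/\pi\ge L$. Therefore \eqref{balance} gives
\[
F(J)=\frac{\bar fNh}{\pi k}\,\big[1+o(1)+\mathcal O(L^{-1/2})\big],
\]
with the same leading factor for both choices of $J$. For large $L$ and small $h$, both masses are positive. Letting first $h\to0$ and then $L\to\infty$ proves \eqref{S}, and with it Theorem~\ref{iff}.\qed

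\subsection{Growing bins and the rate of approximation}\label{growing}

We prove Theorem~\ref{rate}. Constants may now depend on $\epsilon$ and $M$.

(a) Put $h=m/k$, let $z$ be a frequency in bin $j$, and let $u$ be a unit vector supported on $\mathcal B_j$. All frequencies of the bin are within $4\pi h$ of $z$. For $|x-z|\ge8\pi h$, \eqref{decay} gives
\[
|P_u(x)|^2\le\sum_{s\in\mathcal B_j}|P_s(x)|^2\le Ch\,(h+|x-z|)^{-2}.
\]
Since $\mu$ is non-decreasing and subadditive, $\mu(8\pi h)\le26\mu(h)\le156\tilde\mu(h)$. Using \eqref{rep} on the set $|x-z|<8\pi h$, we obtain
\begin{equation}\label{osc}
\frac1\pi\int_0^\pi|f(x)-f(z)|\,|P_u(x)|^2\dd x\le C\tilde\mu(h).
\end{equation}
Hence $\|\Omega_{j,j}-f(z)\Id\|\le C\tilde\mu(h)$. If $v$ is a unit vector supported on another bin, then $u^\top v=0$, and
\[
(u^\top\Omega v)^2\le\frac1\pi\int_0^\pi\{f(x)-f(z)\}^2|P_u(x)|^2\dd x\le C\tilde\mu(h).
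\]
The eigenvalues of $\Omega$ lie in $[\epsilon,M]$. So $\chi_j\chi_{j'}-1\le C\tilde\mu(h)$, and $\rho_{j,j'}^2\le C\tilde\mu(h)$ for $j\ne j'$. Theorem~\ref{finite}(a) gives the claim.

(b) Since $\tilde\mu(h)\to0$ as $h\to0$, the condition $m/k\to0$ is sufficient. If it fails, pass to a subsequence along which $m/k$ has a positive limit and $T$ is constant. The frequency ranges of the bins converge to $T$ closed intervals of positive length that cover $[0,\pi]$. As $f$ is continuous and not constant, it is not constant on one of them, say the limit $I$ of bin $j$.

By \eqref{osc} with bins of size one, $\omega_{ss}=f(x_s)+o(1)$ uniformly in $s$. We have $\tr(\Omega_{j,j}^2)\ge\sum_{s\in\mathcal B_j}\omega_{ss}^2$ and $\psi'(m_j/2)\sim2/m_j$. Theorem~\ref{finite}(b) therefore gives
\[
\liminf\frac{\Var(Y_j^*)}{\Phi_{j,j}}\ge\frac{|I|\int_If^2}{(\int_If)^2}>1.
\]

(c) Let $N$ be even, $\delta=N^{-\alpha}$ and $f(x)=1+2\delta\cos(Nx/2)$. This density belongs to the stated class for large $N$. Its only non-zero autocovariances are $\sigma_0=1$ and $\sigma_{N/2}=\delta$.

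Time reversal preserves $\Sigma$ and multiplies $Y_s$ by $e_s$, so $\omega_{st}=0$ for odd $s-t$. For $m=2$ the blocks $\Omega_{1,1}$, $\Omega_{1,2}$ and $\Omega_{2,2}$ are therefore diagonal. Let $\varphi_1=1$ and $\varphi_s(y)=\sqrt2\cos\{\pi(s-1)y\}$ for $s\ge2$. Riemann sums give $\omega_{st}=\mathbf 1(s=t)+\delta K_{st}+o(\delta)$ for $s,t\le4$, where
\[
K_{st}=\int_0^{1/2}\{\varphi_s(y)\varphi_t(y+\tfrac12)+\varphi_t(y)\varphi_s(y+\tfrac12)\}\dd y.
\]
The values are
\[
K_{11}=1,\quad K_{22}=-\tfrac2\pi,\quad K_{33}=-1,\quad K_{44}=\tfrac2{3\pi},\quad K_{13}=0,\quad K_{24}=\tfrac2\pi.
\]
Thus $R_{1,2}=\operatorname{diag}(r_1,r_2)$ with $r_1=o(\delta)$ and $r_2\sim2\delta/\pi$.

For a block $\operatorname{diag}(a,b)$, the integral defining $W_j$ equals $\operatorname{diag}(\sqrt a,\sqrt b)/(\sqrt a+\sqrt b)$. The ratio $\kappa_{1,2}/\tau_{1,2}$ is the average of the two diagonal entries of $4W_1W_2$, with weights proportional to $r_1^2$ and $r_2^2$. The first entry is $1+\mathcal O(\delta)$. The second is
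\[
1+\frac\delta4(K_{22}-K_{11}+K_{44}-K_{33})+o(\delta)=1-\frac\delta{3\pi}+o(\delta).
\]
By \eqref{sandwich} and $\Phi_2(z)=z+\mathcal O(z^2)$, we conclude that
\[
\Cov(Y_1^*,Y_2^*)/\Phi_{1,2}=1-N^{-\alpha}/(3\pi)+o(N^{-\alpha}).
\]
This proves Theorem~\ref{rate}.\qed

\medskip
It remains to justify the remark on the order of the factors. For bins of size $m$, \citet{KK23} use $\tr(\Omega_{j,j}^{-1}\Omega_{j,j'}\Omega_{j',j}\Omega_{j',j'}^{-1})/m$ in place of $\tau_{j,j'}$. For $j=j'$ both quantities equal one, so the necessity statements are unchanged. For $j\ne j'$ both equal
\[
\frac{\tr(\Omega_{j,j'}\Omega_{j',j})}{m\,\|\Omega_{j,j}\|\,\|\Omega_{j',j'}\|}\,[1+\mathcal O(\chi_j\chi_{j'}-1)].
\]
Also $\tau_{j,j'}\le\rho_{j,j'}^2$, and $\Phi_m(z)=(2z/m)[1+\mathcal O(z)]$ uniformly in $m$. Hence the sufficiency statements, and the rates as $m/k\to0$, hold for their ordering too.

\section{Application}\label{appl}

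\citet{KK23} use their formula to decorrelate the vector $(Y_1^*,\dots,Y_T^*)$, which involves the whole matrix $[\Phi_{j,j'}]$. Its entries are non-negative. A uniform relative error in the entries therefore bounds the relative error in spectral norm, with no factor depending on $T$. Their first simulation example has a positive Lipschitz density, so by Theorem~\ref{rate} this error is $\mathcal O[(m/k)\log(ek/m)]$. We now consider two kinds of processes outside \eqref{A1} and \eqref{A2}.

\medskip\noindent\textbf{(1) Irregular spectra.}
Every continuous positive density satisfies \eqref{S}. So does $f(x)=\{\log(2\pi/x)\}^p$ for any real $p$, by slow variation, although it has a pole or a zero at the origin when $p\ne0$. There are also symmetric measures that are singular with respect to Lebesgue measure \citep{AAN99,C98}. By Theorem~\ref{iff}, \eqref{approx} holds uniformly in all these cases, for every fixed $m$. On the other hand, a single interior jump of $f$ violates \eqref{S}, so \eqref{A2} alone is not enough.

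\medskip\noindent\textbf{(2) Fractional Gaussian noise.}
Let $\sigma_n=(|n+1|^{2H}-2|n|^{2H}+|n-1|^{2H})/2$ with $1/2<H<1$. Up to scale, $H=0.55$ is the second simulation example of \citet{KK23}. The density is $x^{1-2H}$ times a positive continuous function. Hence $F\{J(x,h)\}$ is of exact order $h(x+h)^{1-2H}$ for $h\le\pi$, and \eqref{growth} holds with $\gamma=1$. Condition \eqref{flat} holds for $\mathcal X_k=[\ell_k/k,\pi]$ whenever $\ell_k\to\infty$. By Lemma~\ref{local}, for fixed $m$ the approximation \eqref{approx} holds uniformly over $j,j'\ge\ell_k$, however slowly $\ell_k$ grows.

The first bin behaves differently, in line with the low-frequency results of \citet{HB93}. Take $m=2$. Then $\omega_{12}=0$, and $\sigma_n\sim H(2H-1)n^{2H-2}$ gives
\[
\frac{\omega_{22}}{\omega_{11}}\to\vartheta=\frac{\int_0^1t^{2H-2}\{(1-t)\cos(\pi t)-\sin(\pi t)/\pi\}\dd t}{\int_0^1t^{2H-2}(1-t)\dd t}<1.
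\]
With $\zeta=(1-\sqrt\vartheta)/(1+\sqrt\vartheta)$, the quadratic form $\cos^2\Theta+\vartheta\sin^2\Theta$ is proportional to $|1+\zeta e^{2\mathrm i\Theta}|^2$. Expanding its logarithm in a Fourier series and using \eqref{polar}, we get
\[
\Var(Y_1^*)\to\frac{\pi^2}6+2\sum_{n=1}^\infty\frac{\zeta^{2n}}{n^2}>\frac{\pi^2}6=\Phi_{1,1}.
\]
Here \eqref{approx} fails, and the exact formula \eqref{main} should be used.

\section{Discussion}

Formula \eqref{main} writes the covariance of two log-averages as an average of scalar covariances. It avoids the non-integer moments of weighted chi-squared sums on which the derivation of \citet{KK23} rests. Since all terms in \eqref{series} are positive, it gives relative error bounds even when the covariance is very small.

Theorems~\ref{exact} and \ref{finite} use only the joint normality of the spectral components. They therefore apply to weighted and overlapping bins and to tapered or multitaper estimators. They also apply to the discrete Fourier transform, with real and imaginary parts counted as separate components.

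Theorem~\ref{iff} shows that the hypergeometric approximation requires only that the spectral measure be nearly uniform on short intervals. It is similar in spirit to the theorem of \citet{ELW24}, who characterize sine kernel limits of Christoffel--Darboux kernels by tangent measures; our proof does not use their methods.

Two questions are left open. We do not know whether the variance formula for a single bin size, such as $m=3$, already implies \eqref{S}. We have also proved the optimality of the rate $(m/k)^\alpha$ only for $m=2$, and not for growing $m$.

\end{document}
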